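\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\bx}{\bm{x}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Regression-Based Single-Point Zeroth-Order Optimization Attains Two-Point Rates with Correlated Perturbations}}
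\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression-based single-point zeroth-order optimization (ReSZO) makes one query per iteration and estimates the gradient by a least-squares fit to the latest $\sO(d)$ values. Chen and Ren proved that it needs $\sO(C_dd/\varepsilon)$ iterations for smooth nonconvex functions and $\sO(C_d\frac d\mu\log\frac1\varepsilon)$ for strongly convex ones. Their theorems assume an unproved bound on the regression error, whose constant $C_d$ they estimate heuristically as $\sO(d)$ and empirically as $\sO(\sqrt d)$. We remove both the assumption and the factor $C_d$. Keeping the estimator and the update, we correlate the perturbations in time and prove that the error bound then holds with $C_d=\sO(1)$, with high probability over exponentially many iterations. The resulting nonconvex complexity is optimal in high dimension, and the convergence guarantees extend to drifting objectives. For the original independent perturbations, we show that the best constant valid for all small step sizes is $\Theta(d^{3/2})$. We also give a deterministic perturbation with $C_d=\sO(\log d)$ for all time.
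\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{eq:problem}
\min_{\bx\in\R^d} f(\bx),
\end{align}
where $f$ is smooth and can be accessed only through its values. A single-point zeroth-order (SZO) method observes one value of $f$ between consecutive updates. This restriction arises when each query is a decision applied to a running system, which may change before the next query.

Chen and Ren \cite{cr} proposed to fit a linear model to the latest $m$ queries and to step along its slope. For $d<m=\sO(d)$, they showed that this method, L-ReSZO, has the rates of the two-point method \cite{ns} up to a factor $C_d$. The factor comes from their Assumption~2, which postulates that the fitted slope $\bg_t$ and the query points $\hx_t$ satisfy
\begin{align}\label{eq:Cd}
\|\bg_t-\nabla f(\hx_t)\|\le C_d\,\frac L2\,R_t,\qquad R_t:=\max_{1\le i<m}\|\hx_{t-i}-\hx_t\|,
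\end{align}
where $L$ is the smoothness constant. They support $C_d=\sO(d)$ by a heuristic argument and $C_d=\sO(\sqrt d)$ by experiments.

\textbf{Motivation}. Inequality \eqref{eq:Cd} is a hypothesis about the trajectory of the algorithm, and the regression matrix depends on all earlier estimates. Even if the two estimates of $C_d$ are granted, the complexity grows as $d^2$ or $d^{3/2}$. The usual error analysis cannot do better, since it loses a factor $\sqrt d$ already for orthogonal sample directions \cite{bccs}. This leads us to ask:

\vspace{3pt}
\emph{Can a least-squares fit to the method's own past queries have a dimension-free error constant?}
\vspace{3pt}

\textbf{Contribution}. It can, and the answer depends on how the perturbations are correlated in time. Table~\ref{tab} lists the resulting rates.
\begin{itemize}
\item[1)] (\emph{Dimension-Free Error}). With autoregressive perturbations, we prove \eqref{eq:Cd} with $C_d=\sO(1)$. L-ReSZO then needs $\sO(d/\varepsilon)$ queries for nonconvex functions and $\sO(\frac d\mu\log\frac1\varepsilon)$ under strong convexity or the Polyak--\L{}ojasiewicz inequality. No hypothesis on the regression remains, and the objective may drift between queries (Theorems~\ref{thm:nc} and~\ref{thm:sc}).
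\item[2)] (\emph{The Constant for the Original Perturbations}). For the independent perturbations of \cite{cr}, with $m$ a large multiple of $d$, we prove \eqref{eq:Cd} with $C_d=\sO(d^{3/2})$. For every window $d<m=\sO(d)$, we show that no smaller order is valid as the step size tends to zero (Theorem~\ref{thm:iid}).
\item[3)] (\emph{A Deterministic Guarantee}). A cyclic perturbation gives $C_d=\sO(\log 2d)$ with $m=d+1$, in every dimension and at every iteration (Theorem~\ref{thm:det}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Query complexity for a fixed smooth objective.}\label{tab}
\small
\begin{tabular}{llcc}
\toprule
Method & Literature & $\mu$-Strongly convex & Nonconvex\\
\midrule
Residual feedback & \cite{yc} & $\sO\big(\frac{d}{\mu\sqrt\varepsilon}\log\frac1\varepsilon\big)$ & $\sO(d/\varepsilon^{3/2})$\\[2pt]
One-point direct search & \cite{rb} & -- & $\sO(d/\varepsilon)$\\[2pt]
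Two-point, without momentum & \cite{ns} & $\sO\big(\frac d\mu\log\frac1\varepsilon\big)$ & $\sO(d/\varepsilon)$\\[2pt]
L-ReSZO, assuming \eqref{eq:Cd} & \cite{cr} & $\sO\big(C_d\frac d\mu\log\frac1\varepsilon\big)$ & $\sO(C_dd/\varepsilon)$\\
\midrule
L-ReSZO, independent & Theorem~\ref{thm:iid} & $\sO\big(\frac{d^{5/2}}\mu\log\frac1\varepsilon\big)$ & $\sO(d^{5/2}/\varepsilon)$\\[2pt]
L-ReSZO, cyclic & Theorem~\ref{thm:det} & $\sO\big(\frac{d\log d}\mu\log\frac1\varepsilon\big)$ & $\sO(d\log d/\varepsilon)$\\[2pt]
\textbf{L-ReSZO, correlated} & Theorems~\ref{thm:nc}, \ref{thm:sc} & $\sO\big(\frac d\mu\log\frac1\varepsilon\big)$ & $\sO(d/\varepsilon)$\\
\bottomrule
\end{tabular}

\vspace{4pt}
\parbox{0.92\textwidth}{\footnotesize Here $\varepsilon$ bounds the optimality gap or the average squared gradient norm. In \cite{rb} it bounds the square of the smallest expected gradient norm. Our randomized bounds hold with high probability.}
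\end{table}

\textbf{Related Work}. The closest work is \cite{cr}. We take from it the estimator, the choice of a radius proportional to the last step, and the induction on the relative gradient error. We know of no earlier convergence bound for L-ReSZO that does not assume \eqref{eq:Cd}.

Residual feedback \cite{zhang} reuses one past value, and its analysis was sharpened in \cite{yc}. Robert and Bianchin \cite{rb} recently obtained the rate $\sO(d/\varepsilon)$ for a one-point direct search, with a drift term of the same order as ours under an averaged drift bound. For fixed $f$, one can also reach two-point rates by spreading finite differences over consecutive rounds. Xia and Yuan \cite{xy} showed that the order $d/\varepsilon$ cannot be improved in high dimension. What is new here is that sliding-window regression attains this order, and that it does so with an accurate estimate of the whole gradient at every iteration.

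Interpolation methods that recycle points have worst-case guarantees when they spend extra queries to repair the sample geometry \cite{cs}. Our method has no such steps. Windowed least squares \cite{hunnekens,danielson} and colored probing noise \cite{lk} both appear in extremum seeking. Our cyclic perturbation is related to the discrete gradient of Itoh and Abe \cite{ia}.

\section{Preliminaries}

We allow the objective in \eqref{eq:problem} to depend on time. In round $t$, the method has an iterate $\bx_t$, chooses a perturbation $\bp_t$, and observes
\[
y_t=f_t(\hx_t),\qquad \hx_t=\bx_t+\bp_t .
\]
Let $n:=m-1$. The estimator and update of L-ReSZO \cite{cr} are
\begin{align}\label{eq:ls}
\bg_t=\arg\min_{\bg\in\R^d}\sum_{i=1}^{n}\big[\bg^\top(\hx_{t-i}-\hx_t)-(y_{t-i}-y_t)\big]^2,
\qquad \bx_{t+1}=\bx_t-\eta\bg_t ,
\end{align}
where the minimizer of least norm is used in case of ties. The perturbation in \cite{cr} is $\bp_t=\|\bx_t-\bx_{t-1}\|\bu_t$. Throughout, the $\bu_t$ are independent and uniform on the unit sphere.

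Vector norms are Euclidean and matrix norms are operator norms. For a $k\times d$ matrix, $\smin$ is the smallest of its $\min\{k,d\}$ singular values. The positive constants $c,C$ may change from line to line. They depend at most on a fixed number $K\ge2$ that bounds the ratio $n/d$.

\section{Regression-Based Optimization with Correlated Perturbations}

Algorithm~\ref{alg} retains \eqref{eq:ls} and lets each perturbation keep part of the previous one. With $\gamma=\rho=1$ and $\nu=0$, it is the method of \cite{cr}, except that the iterate stays fixed while the first window is filled. Our main results use
\[
\gamma=1/N,\qquad \rho=\sqrt N,\qquad N=\Theta(d).
\]
The floor $\nu$ keeps the perturbations large enough to be seen above the drift.

\begin{algorithm}[ht]
\caption{L-ReSZO with correlated perturbations}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: point $\bx_1$; window $m$; step size $\eta$; $\gamma\in(0,1]$; $\rho\ge1$; floor $\nu\ge0$; initial scale $G>0$. Set $\bp_0=\bm0$.
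\FOR{$t=1,\dots,T$}
\STATE Set $s_t=\eta G$ if $t\le m$, and $s_t=\max\{\|\bx_t-\bx_{t-1}\|,\eta\nu\}$ otherwise.
\STATE Draw $\bu_t$ and set $\bp_t=(1-\gamma)\bp_{t-1}+\rho s_t\bu_t$.
\STATE Observe $y_t=f_t(\bx_t+\bp_t)$.
\STATE If $t<m$, set $\bx_{t+1}=\bx_t$. Otherwise compute $\bg_t$ and $\bx_{t+1}$ from \eqref{eq:ls}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[\emph{Why Correlation Helps}]
Informally, steps of length $s$ move the iterate by about $ds$ within one window. The Taylor remainders in the regression are then of order $Ld^2s^2$, but they vary slowly from row to row. With independent perturbations, they act as noise of that full size. With $\gamma=1/N$, the queries resemble a random walk, so the regressors have large, slowly varying components of their own. A small change of slope then absorbs the slow part of the remainders, and only their increments affect the estimate. Lemma~\ref{lem:reg} makes this precise.
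\end{remark}

\section{Theoretical Convergence Analysis}

Our only standing assumption concerns the objective. The setting of \cite{cr} is the case $V=0$, in which we write $f_t=f$.

\begin{assumption}\label{as}
The functions $f_t$ are fixed in advance, are bounded below, and have $L$-Lipschitz gradients. Moreover, $\sup_{\bx}|f_{t+1}(\bx)-f_t(\bx)|\le V$ for all $t$.
\end{assumption}

Define
\[
\Delta_t:=f_t(\bx_t)-\inf f_t,\qquad M_t:=\max\{\|\nabla f_t(\bx_t)\|,\nu\}.
\]
Given a tolerance $\theta\in(0,1/40]$, we call round $t\ge m$ \emph{accurate} if
\begin{align}\label{eq:acc}
\|\bg_t-\nabla f_t(\bx_t)\|\le\theta M_t .
\end{align}
The first window has to be sampled at the right scale.

\begin{condition}\label{cond}
The initial scale satisfies $|G-M_1|\le\theta M_1$.
\end{condition}

This condition can be enforced whenever $\nu>0$. By Lemma~\ref{lem:cal}, $2d$ preliminary queries produce such a $G$. They always succeed if $V=0$, and they succeed with probability at least $1-2e^{-cd}$ under \eqref{eq:par} below.

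The key result is that every round is accurate, with a step size of order $1/(dL)$.

\begin{lemma}\label{lem:key}
For every $K\ge2$ there are positive constants $\theta\le1/40$, $c_0\le\theta/32$ and $C_0\ge1$ with the following property. Suppose that Assumption~\ref{as} and Condition~\ref{cond} hold, and that
\begin{equation}\label{eq:par}
\begin{gathered}
(1+1/K)d\le n\le Kd,\qquad N=\lceil C_0d\rceil,\qquad \gamma=1/N,\qquad \rho=\sqrt N,\\
0<\eta\le \frac{c_0}{LN},\qquad V\le c_0\eta\nu^2 .
\end{gathered}
\end{equation}
Then, with probability at least $1-CTe^{-cd}$, every round $m\le t\le T$ is accurate and satisfies $L\|\bp_t\|\le\theta M_t$. If $V=0$, then on the same event \eqref{eq:Cd} holds in all these rounds with $C_d\le C$.
\end{lemma}

An accurate round makes progress unless the gradient is already below the floor.

\begin{lemma}\label{lem:desc}
Suppose that Assumption~\ref{as} holds, $\eta\le1/L$ and $V\le\eta\nu^2/10$. If round $t$ is accurate, then
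\[
\Delta_{t+1}\le\Delta_t-\frac\eta4\big(\|\nabla f_t(\bx_t)\|^2-\nu^2\big).
\]
\end{lemma}

These lemmas give our two main theorems. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:nc}
Under the hypotheses of Lemma~\ref{lem:key}, let $\eta=c_0/(LN)$ and $T>m$. With probability at least $1-CTe^{-cd}$,
\begin{align}\label{eq:nc}
\frac1{T-m}\sum_{t=m}^{T-1}\|\nabla f_t(\bx_t)\|^2\le \frac{C\,dL\,\Delta_m}{T-m}+\nu^2 .
\end{align}
\end{theorem}

For $V=0$, every $\nu\ge0$ is allowed, and $\Delta_m=\Delta:=f(\bx_1)-\inf f$. The case $\nu=0$ is the bound of \cite[Theorem~1]{cr} without its factor $C_d$. With $\nu^2=\varepsilon/2$, accuracy $\varepsilon$ costs $\sO(d+dL\Delta/\varepsilon)$ queries, including those that enforce Condition~\ref{cond}.

This order is optimal in high dimension. Suppose that $L\Delta/\varepsilon\ge C$ and $d\ge C\frac{L\Delta}{\varepsilon}\log(2+\frac{L\Delta}\varepsilon)$. By \cite[Theorem~2.3]{xy}, every randomized algorithm then needs $\Omega(dL\Delta/\varepsilon)$ exact values in the worst case to find a point with $\|\nabla f\|^2\le\varepsilon$ with probability $2/3$.

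\begin{theorem}\label{thm:sc}
In the setting of Theorem~\ref{thm:nc}, let $0<\mu\le L$ and suppose that $\|\nabla f_t(\bx)\|^2\ge2\mu(f_t(\bx)-\inf f_t)$ for all $\bx$ and $t$. This holds if each $f_t$ is $\mu$-strongly convex. With probability at least $1-CTe^{-cd}$, for all $m\le t\le T$,
\begin{align}\label{eq:sc}
\Delta_t\le\Big(1-\frac{c\mu}{dL}\Big)^{t-m}\Delta_m+\frac{\nu^2}{2\mu}.
\end{align}
\end{theorem}

For $V=0$, this removes $C_d$ from \cite[Theorem~2]{cr}. With $\nu^2=\mu\varepsilon$, the total cost is $\sO(\frac{dL}\mu\log(2+\frac\Delta\varepsilon))$ queries.

For $V>0$, the smallest floor allowed in either theorem is $\nu^2=\Theta(dLV)$. Thus \eqref{eq:sc} bounds the tracking error by $\sO(dLV/\mu)$ in every round after a transient. The choice $f_t=f+b_t$ covers additive measurement errors with $|b_{t+1}-b_t|\le V$. Since $L\|\bp_t\|\le\theta M_t$, bound \eqref{eq:nc} also holds at the query points, up to a constant factor.

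\section{Effect of the Perturbation Rule}

In this section Assumption~\ref{as} holds with $V=0$, and $\theta=1/40$.

\subsection{Independent Perturbations}

We now determine $C_d$ when $\gamma=1$. The rule of \cite{cr} is the case $\rho=1$.

\begin{theorem}\label{thm:iid}
Run Algorithm~\ref{alg} with $\gamma=1$ and $1\le\rho\le m$.
\begin{itemize}
\item[(i)] There is an absolute constant $c_1>0$ such that the following holds. Suppose that Condition~\ref{cond} holds, $n\ge8000d$, and $\eta\le c_1\rho/(Lm^2\sqrt d)$. With probability at least $1-Te^{-n/1024}$, every round $m\le t\le T$ is accurate and satisfies \eqref{eq:Cd} with
\[
C_d=500\,m\sqrt d/\rho .
\]
On this event, for the largest such $\eta$, bounds \eqref{eq:nc} and \eqref{eq:sc} hold for their respective function classes with $m^2\sqrt d/\rho$ in place of $d$.
\item[(ii)] Let $d\le n\le Kd$, $f(\bx)=\frac L2\|\bx\|^2$, $\bx_1\ne\bm0$, $\nu=0$ and $G=M_1$. With probability tending to one as $d\to\infty$, uniformly in $n$ and $\rho$,
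\[
\lim_{\eta\downarrow0}\frac{\|\bg_{2m}-\nabla f(\hx_{2m})\|}{\frac L2R_{2m}}\ge \frac{c\,d^{3/2}}{\rho}.
\]
The limit is taken with the directions $\bu_1,\dots,\bu_{2m}$ held fixed.
\end{itemize}
\end{theorem}

In \cite{cr}, the constant in \eqref{eq:Cd} depends only on $d$ and $m$. By part (ii), such a constant cannot be $\sO(d)$ for the original rule. The heuristic argument there distributes a pseudoinverse over a product of matrices, which is not valid in general for an overdetermined system. Part (ii) also shows that enlarging the radius by any factor up to $m$ leaves $C_d=\Omega(\sqrt d)$. It concerns small step sizes, so it does not contradict the fast convergence observed in \cite{cr} after tuning.

\subsection{Cyclic Perturbations}

Theorems~\ref{thm:nc} and~\ref{thm:sc} are informative when $d\ge C\log T$. A deterministic rule removes this restriction at the price of a logarithm. In line~4 of Algorithm~\ref{alg}, form $\bp_t$ from $\bp_{t-1}$ by overwriting a single coordinate:
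\begin{align}\label{eq:cyc}
(\bp_t)_{i_t}=(-1)^{\lfloor(t-1)/d\rfloor}\,4\sqrt d\,s_t,\qquad i_t=1+\big((t-1)\bmod d\big).
\end{align}

\begin{theorem}\label{thm:det}
Let $d\ge1$, $m=d+1$ and $\Lambda=44\lceil\log_2d\rceil+46$. Use rule \eqref{eq:cyc}, and suppose that Condition~\ref{cond} holds and $\eta\le1/(40\Lambda dL)$. Then every round $t\ge m$ is accurate and satisfies \eqref{eq:Cd} with $C_d=\Lambda$. For the largest such $\eta$ and every $T>m$, bounds \eqref{eq:nc} and \eqref{eq:sc} hold for their respective function classes with $\Lambda d$ in place of $d$.
\end{theorem}

\section{Conclusion}

The error constant of sliding-window regression is of order $d^{3/2}$ under the original perturbations and is bounded under correlated ones. With the latter, L-ReSZO attains the two-point rates without any hypothesis on its regression error. Our numerical constants are large, and we have not tested the new rules experimentally. The strongly convex rate is not the accelerated rate of \cite{ns}. It remains open whether momentum can be combined with a sliding window, and whether a deterministic rule can avoid the logarithm in Theorem~\ref{thm:det}.

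\appendix
\section{Proofs for the Convergence Analysis}\label{app}

We condition on $G$ and let $\F_k=\sigma(\bu_1,\dots,\bu_k)$. The quantities $\bx_k$, $s_k$, $\bp_{k-1}$ and $\hx_{k-1}$ are $\F_{k-1}$-measurable, and $\|\bx_k-\bx_{k-1}\|\le s_k$ always holds. Ratios of the $s_k$ with zero denominator are defined to be $1$.

Let $\zeta$ denote one coordinate of a uniform unit vector. It is symmetric, $\E\zeta^2=1/d$, and its even moments are at most those of $\mathcal N(0,1/d)$. In particular, $\E\zeta^4\le3/d^2$ and $\E e^{\lambda\zeta}\le e^{\lambda^2/(2d)}$.

\subsection{Initialization and slow variation}

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as}, $\|\nabla f_t(\bx)-\nabla f_k(\bx)\|\le\sqrt{8LV|t-k|}$.
\end{lemma}
\begin{proof}
The function $\psi=f_t-f_k$ is $2L$-smooth, and $|\psi|\le V|t-k|$. A gradient step of size $1/(2L)$ from $\bx$ decreases $\psi$ by at least $\|\nabla\psi(\bx)\|^2/(4L)$. This decrease cannot exceed $2V|t-k|$.
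\end{proof}

\begin{lemma}\label{lem:cal}
Let Assumption~\ref{as} also cover the rounds $1-2d,\dots,0$. Suppose that $\nu>0$ and $dLV\le(\theta\nu/32)^2$. One query in each of these rounds yields a $G$ that satisfies Condition~\ref{cond} with probability at least $1-2e^{-c\theta^2d}$. If $V=0$, this can be done deterministically.
\end{lemma}
\begin{proof}
Put $\omega=\theta\nu/(4L\sqrt d)$ and $\ba=\nabla f_1(\bx_1)$. For $j=1,\dots,d$, query $\bx_1$ and then $\bx_1+\omega\bw_j$, where the $\bw_j$ are independent uniform unit vectors. Let $\phi_j$ be the difference quotient, and set $G=\max\{\|\bm\phi\|,\nu\}$.

Let $\ba_j$ be the gradient at $\bx_1$ in the first round of the $j$th pair. Then
\[
|\phi_j-\ba_j^\top\bw_j|\le L\omega/2+V/\omega,\qquad \|\ba_j-\ba\|\le4\sqrt{dLV}.
\]
We can write $\ba_j^\top\bw_j=\|\ba_j\|\zeta_j$ with independent copies $\zeta_j$ of $\zeta$. The variables $d\zeta_j^2$ have mean one and bounded subexponential norm. Bernstein's inequality therefore gives $|\|\bm\zeta\|-1|\le\theta/4$ with the stated probability. On this event,
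\[
\big|\|\bm\phi\|-\|\ba\|\big|\le\frac\theta4\|\ba\|+8\sqrt{dLV}+\frac{\theta\nu}8+\frac{4dLV}{\theta\nu}\le\theta M_1 .
\]
If $V=0$, use the coordinate vectors $\bw_j=\be_j$. Then $\|\bm\phi-\ba\|\le\theta\nu/8$.
\end{proof}

The next lemma is a two-sided version of an estimate in \cite{cr}.

\begin{lemma}\label{lem:slow}
Suppose that Assumption~\ref{as} and Condition~\ref{cond} hold. Let $N\ge m$ be an integer with $\eta LN\le\theta/16$ and $LVN\le(\theta\nu/16)^2$. Let $t\ge1$, and suppose that all rounds $m\le k<t$ are accurate. Then $s:=\eta M_t>0$, and for $\max\{1,t-N\}\le k\le t$,
\[
|M_k-M_t|\le\theta M_t,\qquad |s_k-s|\le3\theta s\le s/10 .
\]
\end{lemma}
\begin{proof}
Let $I=\{\max\{1,t-2N\},\dots,t\}$ and $\bar M=\max_{k\in I}M_k$. Each step between indices in $I$ has length at most $2\eta\bar M$. By Lemma~\ref{lem:drift}, for $k\in I$,
\[
|M_k-M_t|\le4\eta LN\bar M+4\sqrt{LVN}\le\theta\bar M/2 .
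\]
Hence $\bar M\le2M_t$, and the first inequality holds on all of $I$. Applying it at each earlier time and using $M_1>0$ gives $M_t>0$.

Now let $\max\{1,t-N\}\le k\le t$. If $k>m$, then $s_k/\eta=\max\{\|\bg_{k-1}\|,\nu\}$, and round $k-1\in I$ is accurate. If $k\le m$, then $s_k/\eta=G$, and $1\in I$ because $t\le2N$. In both cases $|s_k/\eta-M_j|\le\theta M_j$ for some $j\in I$. Thus $|s_k/\eta-M_t|\le(\theta(1+\theta)+\theta)M_t\le3\theta M_t$.
\end{proof}

\subsection{The regression error in terms of increments}

Fix $t\ge m$ and a vector $\ba$. For $t-n<k\le t$, define
\begin{align}\label{eq:inc}
\bz_k=\hx_k-\hx_{k-1},\qquad r_k=y_k-y_{k-1}-\ba^\top\bz_k .
\end{align}
Stack $\bz_k^\top$, $\bu_k^\top$ and $r_k$, in the order $k=t,t-1,\dots,t-n+1$, into $Z,U\in\R^{n\times d}$ and $\br\in\R^n$. Let $S$ be the $n\times n$ lower triangular matrix of ones. Its inverse takes first differences, so $\|S^{-1}\|\le2$. By \eqref{eq:ls},
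\begin{align}\label{eq:cum}
\bg_t-\ba\quad\text{minimizes}\quad\bxi\mapsto\|S(Z\bxi-\br)\| .
\end{align}

The condition number of $S$ is of order $n$. The next lemma avoids paying this factor. For an integer $1\le b\le n$, put $q=\lfloor n/b\rfloor$. Let $Q\in\R^{q\times n}$ have as its $j$th row $b^{-1/2}$ times the indicator of the block $\{(j-1)b+1,\dots,jb\}$. The rows of $Q$ are orthonormal.

\begin{lemma}\label{lem:reg}
Suppose that $q\le d\le n$, $\|Z\|\le B$, and $\min\{\smin(Z),\smin(QZ)\}\ge A>0$. Then
\[
\|\bg_t-\ba\|\le\big(1+2b(1+B/A)\big)\frac{\|\br\|}{A}.
\]
\end{lemma}
\begin{proof}
Let $\bxi'=(QZ)^\dagger Q\br$ and $\bw=\br-Z\bxi'$. Then $\|\bxi'\|\le\|\br\|/A$ and $\|\bw\|\le(1+B/A)\|\br\|$.

Since $QZ$ has full row rank, $Q\bw=\bm0$. That is, $\bw$ sums to zero on each complete block. Every entry of $S\bw$ is therefore a partial sum within one block, possibly the final incomplete one. The Cauchy--Schwarz inequality on each block gives $\|S\bw\|\le b\|\bw\|$.

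By \eqref{eq:cum}, $SZ(\bg_t-\ba-\bxi')$ is the orthogonal projection of $S\bw$ onto the range of $SZ$. Since $\smin(SZ)\ge A/2$, we get $\|\bg_t-\ba-\bxi'\|\le2b\|\bw\|/A$. Adding the bound on $\|\bxi'\|$ completes the proof.
\end{proof}

From now on, let
\[
b=\lceil4K\rceil,\qquad \alpha=\tfrac14\big(\sqrt{1+1/K}-1\big),\qquad\beta=\sqrt K+3 .
\]

\begin{lemma}\label{lem:rand}
Let $d\ge b$ and $(1+1/K)d\le n\le Kd$. With probability at least $1-Ce^{-cd}$,
\begin{align}\label{eq:E1}
\|U\|\le\beta,\qquad\smin(U)\ge\alpha,\qquad\smin(QU)\ge\alpha .
\end{align}
The first bound requires only $n\le Kd$.
\end{lemma}
\begin{proof}
We use \cite[Theorem~II.13]{ds}: for a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, all singular values lie in
\[
\big[\,|\sqrt{k/d}-1|-\tau,\ \sqrt{k/d}+1+\tau\,\big]
\]
with probability at least $1-2e^{-d\tau^2/2}$. Realize $U$ by normalizing the rows of such an $n\times d$ matrix $W$. Then $QW$ is also such a matrix, with $q\le d/4$ rows. Taking $\tau=2\alpha$ gives $\|W\|\le\beta-1$ and $\smin(W),\smin(QW)\ge2\alpha$.

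By chi-square concentration and a union bound, all reciprocal row norms of $W$ are within $\alpha/\beta$ of one, except with probability $Ce^{-cd}$. Then $\|U-W\|\le\alpha$, and \eqref{eq:E1} follows.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:key} and~\ref{lem:desc} and Theorems~\ref{thm:nc} and~\ref{thm:sc}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume $d\ge b$, since otherwise the probability bound is vacuous for large $C$. Take
\[
\theta=\frac{\alpha}{12\beta},\qquad C_0=K\Big(\frac{96}\alpha\Big)^2 .
\]
The constant $c_0\le\theta/32$ is fixed in Step~4. By \eqref{eq:par}, $\eta LN\le c_0$ and $LVN\le c_0^2\nu^2$. The parameter requirements of Lemmas~\ref{lem:cal} and~\ref{lem:slow} on $\eta$ and $V$ are therefore met.

\emph{Step 1: the good event.} For each $t$ we define three events. None of them is conditioned on the accuracy of earlier rounds.

The first, for $t\ge m$, is \eqref{eq:E1}.

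For the second, also for $t\ge m$, put
\[
\ba=\nabla f_{t-n}(\hx_{t-n}),\qquad \bh_k=\nabla f_{k-1}(\hx_{k-1})-\ba\quad(t-n<k\le t).
\]
Let $\zeta_k=\bu_k^\top\bh_k/\|\bh_k\|$, using a fixed unit vector when $\bh_k=\bm0$. Each $\bh_k$ is $\F_{k-1}$-measurable, so the $\zeta_k$ are independent copies of $\zeta$. Their sum of squares has the law of $\|U\be_1\|^2$. Hence, except with probability $Ce^{-cd}$,
\begin{align}\label{eq:E2}
\sum_{k=t-n+1}^t\zeta_k^2\le\beta^2 .
\end{align}

For the third, let $t\ge1$, $j=\max\{t-N,0\}$ and $\lambda_k=\min\{s_k/s_{j+1},2\}$ for $j<k\le t$. The event is
\begin{align}\label{eq:E3}
\Big\|\sum_{k=j+1}^t(1-\gamma)^{t-k}\lambda_k\bu_k\Big\|\le10\sqrt N .
\end{align}
The coefficients are predictable, and their squares sum to at most $4N$. Iterating the moment generating function bound shows that the inner product of the sum with a fixed unit vector exceeds $5\sqrt N$ with probability at most $e^{-25d/8}$. The sphere has a $\frac12$-net of size at most $5^d$. So \eqref{eq:E3} fails with probability at most $5^de^{-25d/8}\le e^{-d}$.

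With probability at least $1-CTe^{-cd}$, these events hold for all $t\le T$. On their intersection we prove, by induction on $t\ge1$, that
\begin{align}\label{eq:ind}
\|\bp_t\|\le20N\eta M_t,\qquad\text{and round $t$ is accurate if $t\ge m$.}
\end{align}
Assume \eqref{eq:ind} at all earlier times, so that Lemma~\ref{lem:slow} applies. Write $s=\eta M_t$ and $\delta=\sqrt Ns$.

\emph{Step 2: the geometry of the queries.} By Lemma~\ref{lem:slow}, $\lambda_k=s_k/s_{j+1}$. Unrolling the recursion gives
\[
\bp_t=(1-\gamma)^{t-j}\bp_j+\sqrt N s_{j+1}\sum_{k=j+1}^t(1-\gamma)^{t-k}\lambda_k\bu_k .
\]
The first term vanishes if $j=0$, and otherwise has norm at most $22Ns/e$. The second has norm at most $11Ns$ by \eqref{eq:E3}. Thus $\|\bp_t\|\le20Ns$. This completes the inductive step if $t<m$.

Let $t\ge m$. For $t-n<k\le t$,
\begin{align}\label{eq:z}
\bz_k=\sqrt Ns_k\bu_k+\bv_k,\qquad \bv_k=\bx_k-\bx_{k-1}-\bp_{k-1}/N,\qquad\|\bv_k\|\le24s .
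\end{align}
Our choice of $C_0$ gives $24s\sqrt n\le\alpha\delta/4$. Hence $\|\bz_k\|\le2\delta$. Bounding the matrix of the $\bv_k$ by its Frobenius norm, we also get
\[
\|Z-\delta U\|\le3\theta\beta\delta+24s\sqrt n\le\alpha\delta/2 .
\]
So Lemma~\ref{lem:reg} applies with $A=\alpha\delta/2$ and $B=2\beta\delta$, and yields
\begin{align}\label{eq:gr}
\|\bg_t-\ba\|\le C\|\br\|/\delta .
\end{align}
Next, $\hx_t-\hx_{t-qb}=\sqrt b\,(QZ)^\top\bm1$ has norm at least $A\sqrt{qb}$, and $qb\ge n/2$. On the other hand, $R_t\le1.1ns+42Ns$ by the bounds on the steps and perturbations. Therefore
\begin{align}\label{eq:R}
\alpha\delta\sqrt n/3\le R_t\le44Ns .
\end{align}

\emph{Step 3: the residual.} Let $H=2LR_t+\sqrt{8LVn}$. By Lemma~\ref{lem:drift}, $\|\bh_k\|\le H$ and $\|\nabla f_t(\hx_t)-\ba\|\le H$. Replacing $f_k(\hx_k)$ by $f_{k-1}(\hx_k)$ and expanding at $\hx_{k-1}$ gives
\[
|r_k-\bh_k^\top\bz_k|\le\tfrac L2\|\bz_k\|^2+V\le2L\delta^2+V .
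\]
By \eqref{eq:z}, $|\bh_k^\top\bz_k|\le H(1.1\delta|\zeta_k|+24s)$. With \eqref{eq:E2}, this gives
\[
\|\br\|\le2\beta\delta H+\sqrt n\,(2L\delta^2+V).
\]
Insert this into \eqref{eq:gr}. Using the lower bound in \eqref{eq:R} and $\sqrt n/\delta\le1/s$, we obtain
\begin{align}\label{eq:main}
\|\bg_t-\nabla f_t(\hx_t)\|\le C_1\big(LR_t+\sqrt{LVn}+V/s\big).
\end{align}
Here $C_1$ depends only on $K$, and not on $c_0$. For $V=0$, this is \eqref{eq:Cd} with $C_d=2C_1$.

\emph{Step 4: closing the induction.} By \eqref{eq:par} and \eqref{eq:R},
\[
LR_t\le44c_0M_t,\qquad\sqrt{LVn}\le c_0M_t,\qquad V/s\le c_0M_t,\qquad L\|\bp_t\|\le20c_0M_t .
\]
Hence \eqref{eq:main} gives $\|\bg_t-\nabla f_t(\bx_t)\|\le(46C_1+20)c_0M_t$. The choice $c_0=\theta/(46C_1+32)$ makes round $t$ accurate and gives $L\|\bp_t\|\le\theta M_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Write $\ba=\nabla f_t(\bx_t)$. By smoothness and $\eta L\le1$,
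\[
f_t(\bx_{t+1})-f_t(\bx_t)\le-\eta\ba^\top\bg_t+\frac\eta2\|\bg_t\|^2=-\frac\eta2\|\ba\|^2+\frac\eta2\|\bg_t-\ba\|^2 .
\]
By \eqref{eq:acc}, $\|\bg_t-\ba\|^2\le\theta^2(\|\ba\|^2+\nu^2)$. Passing from $f_t$ to $f_{t+1}$ changes the optimality gap by at most $2V\le\eta\nu^2/5$. The claim follows because $\theta^2/2+1/5\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:nc} and~\ref{thm:sc}]
Suppose that all rounds $m\le t<T$ are accurate. Summing Lemma~\ref{lem:desc} and using $\Delta_T\ge0$ gives
\begin{align}\label{eq:gen1}
\frac1{T-m}\sum_{t=m}^{T-1}\|\nabla f_t(\bx_t)\|^2\le\frac{4\Delta_m}{\eta(T-m)}+\nu^2 .
\end{align}
Under the hypothesis of Theorem~\ref{thm:sc}, Lemma~\ref{lem:desc} gives $\Delta_{t+1}\le(1-\eta\mu/2)\Delta_t+\eta\nu^2/4$. Hence
\begin{align}\label{eq:gen2}
\Delta_t\le(1-\eta\mu/2)^{t-m}\Delta_m+\frac{\nu^2}{2\mu}.
\end{align}
Now apply Lemma~\ref{lem:key} with $\eta=c_0/(LN)$.
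\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

For independent perturbations, the predictable part of $\bz_k$ is too large to be bounded as in Step~2 above. We use a martingale small-ball argument instead, as in \cite{sim}. Averaging over a small ball, in the spirit of \cite{oli}, avoids a logarithmic factor in the window length.

\begin{lemma}\label{lem:ball}
Let $Y$ have $n\ge8000d$ rows $(\lambda_k\bu_k+\bv_k)^\top$, where $\lambda_k\in[\frac12,2]$ and $\bv_k$ are $\F_{k-1}$-measurable and $\|\bv_k\|\le4$. Then $\smin(Y)\ge\frac1{64}\sqrt{n/d}$ with probability at least $1-e^{-n/1024}$.
\end{lemma}
\begin{proof}
The Paley--Zygmund inequality gives $\mathbb P(\zeta^2\ge\frac1{4d})\ge\frac3{16}$. Fix $\bw$ with $\|\bw\|\ge\frac12$. By symmetry, each entry of $Y\bw$ has absolute value at least $1/(8\sqrt d)$ with conditional probability at least $3/32$, given the past. By the Azuma--Hoeffding inequality, at least $n/16$ entries are this large, except with probability $e^{-n/512}$. Consequently, the random set
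\[
\mathcal B=\Big\{\bw:\ \tfrac12\le\|\bw\|\le2,\ \|Y\bw\|<\tfrac1{32}\sqrt{n/d}\Big\}
\]
has expected volume at most $2^de^{-n/512}$, in units of the volume of the unit ball.

Suppose that $\|Y\bw_0\|<\frac1{64}\sqrt{n/d}$ for a unit vector $\bw_0$. Let $\bh$ be uniform in the ball of radius $1/600$. Since $\|Y\|_F^2\le36n$, we have $\E_{\bh}\|Y\bh\|^2\le10^{-4}n/d$. By Markov's inequality, at least half of this ball satisfies $\|Y\bh\|\le\frac1{64}\sqrt{n/d}$, and for those points $\bw_0+\bh\in\mathcal B$. So $\mathcal B$ has volume at least $\frac12\,600^{-d}$. By Markov's inequality again, this has probability at most $2\cdot1200^de^{-n/512}\le e^{-n/1024}$.
\end{proof}

\begin{proof}[Proof of part (i)]
Take $c_1=1/(40\cdot830)$. Then $\eta Lm\le c_1$, so Lemma~\ref{lem:slow} is available with $N=m$. For $t-n<k\le t$ and $s_{t-n}>0$,
\[
\frac{\bz_k}{\rho s_{t-n}}=\frac{s_k}{s_{t-n}}\bu_k+\frac{\bx_k-\bx_{k-1}-\rho s_{k-1}\bu_{k-1}}{\rho s_{t-n}} .
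\]
Define $\lambda_k$ by clipping the coefficient of $\bu_k$ to $[\frac12,2]$. Define $\bv_k$ by projecting the last term onto the ball of radius $4$, with $\bv_k=\bm0$ if $s_{t-n}=0$. Both are predictable. With probability at least $1-Te^{-n/1024}$, the conclusion of Lemma~\ref{lem:ball} holds for the resulting matrices for all $m\le t\le T$.

On this event we argue by induction on $t$. If the earlier rounds are accurate, Lemma~\ref{lem:slow} shows that the clipping and projection change nothing. With $s=\eta M_t$, we get
\[
\smin(SZ)\ge\frac{0.9\rho s}{128}\sqrt{n/d},\qquad R_t\le1.1s(n+2\rho)\le3.3ms .
\]
Take $\ba=\nabla f(\hx_t)$ in \eqref{eq:inc}. Up to sign, the entries of $S\br$ are Taylor remainders at $\hx_t$, so $\|S\br\|\le\sqrt n\,\frac L2R_t^2$. By \eqref{eq:cum},
\[
\|\bg_t-\nabla f(\hx_t)\|\le\frac{\|S\br\|}{\smin(SZ)}\le\frac{500m\sqrt d}{\rho}\cdot\frac L2R_t .
\]
Also $\|\bp_t\|\le1.1\rho s$ and $\rho\le m^2\sqrt d/\rho$. Therefore $\|\bg_t-\nabla f(\bx_t)\|\le830Lm^2\sqrt d\,s/\rho\le\theta M_t$, which completes the induction. The rates follow from \eqref{eq:gen1} and \eqref{eq:gen2}.
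\end{proof}

\begin{proof}[Proof of part (ii)]
Let $d\ge3$, $\bv_1=\bx_1/\|\bx_1\|$ and $s=\eta G$.

\emph{The limit.} The points $\bm\pi_k=-(k-m)_+\bv_1+\rho\bu_k$ are independent, and each lies in any fixed affine hyperplane with probability zero. Almost surely, therefore, any $d+1$ of them are affinely independent. We claim that, as $\eta\downarrow0$,
\[
(\hx_k-\bx_1)/s\to\bm\pi_k\quad(k\le2m),\qquad \bg_k\to\nabla f(\bx_1)\quad(m\le k\le2m).
\]
The first statement is an identity for $k\le m$. Suppose that it holds up to some $k\ge m$. The matrix $X$ with rows $X_i=(\hx_{k-i}-\hx_k)^\top/s$ then converges to a matrix of full column rank. Since $f$ is quadratic, for small $\eta$,
\begin{align}\label{eq:quad}
\bg_k-\nabla f(\hx_k)=Ls\,X^\dagger\bm\tau,\qquad\tau_i=\tfrac12\|X_i\|^2 .
\end{align}
Hence $\bg_k\to\nabla f(\bx_1)$. It follows that $(\bx_{k+1}-\bx_k)/s\to-\bv_1$ and $s_{k+1}/s\to1$, which proves the claim by induction.

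Let $t=2m$, and from now on let $X$ and $\bm\tau$ denote the limits at time $t$:
\[
X_i^\top=i\bv_1+\rho(\bu_{t-i}-\bu_t),\qquad
\tau_i=\tfrac12i^2+\rho i\,\bv_1^\top(\bu_{t-i}-\bu_t)+\rho^2(1-\bu_{t-i}^\top\bu_t).
\]
By \eqref{eq:quad}, the limit in the theorem equals $2\|\bxi\|/\max_i\|X_i\|$, where $\bxi=X^\dagger\bm\tau$. Since $\rho\le2n$, we have $\|X_i\|\le5n$. It remains to show that $\|\bxi\|\ge cn^{5/2}/\rho$.

\emph{Removing two columns.} Let $\bv_2$ be the unit vector along the component of $\bu_t$ orthogonal to $\bv_1$, and let $E=\{\bv_1,\bv_2\}^\perp$. Let $W$ have rows $\bw_i^\top$, where $\bw_i$ is the projection of $\bu_{t-i}$ onto $E$. Let $P$ be the orthogonal projector onto $\{X\bv_1,X\bv_2\}^\perp\subset\R^n$, and put $\bh=P\bm\tau$. Minimizing first over the coefficients of $\bv_1$ and $\bv_2$ shows that the $E$-component of $\bxi$ satisfies $\rho W^\top PW\bxi_E=W^\top\bh$. Thus
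\begin{align}\label{eq:fw}
\|\bxi\|\ge\frac{\|W^\top\bh\|}{\rho\|W\|^2}.
\end{align}

Condition on $\bu_t$ and on all the numbers $\bv_1^\top\bu_{t-i}$ and $\bv_2^\top\bu_{t-i}$, $1\le i\le n$. This fixes $\bh$ and the norms $\|\bw_i\|$. The $\bw_i$ remain independent and rotation invariant in $E$. With probability $1-o(1)$, these $2n$ numbers and $\bv_1^\top\bu_t$ are all at most $d^{-1/4}$ in absolute value. Then $\|\bw_i\|^2=1-o(1)$ and, uniformly in $i$,
\[
\frac{(X\bv_1)_i}{n}=\frac in+o(1),\qquad\frac{(X\bv_2)_i}{\rho}=-1+o(1),\qquad\frac{\tau_i}{n^2}=\frac12\Big(\frac in\Big)^2+\frac{\rho^2}{n^2}+o(1).
\]
In $L^2[0,1]$, the functions $1$ and $x$ are linearly independent, and the squared distance from $x^2/2$ to their span is $1/720$. Convergence of Riemann sums, with $\rho^2/n^2\le4$, gives
\[
\|\bh\|^2=\big(1/720+o(1)\big)n^5 .
\]

Conditionally, $\|W^\top\bh\|^2$ has mean $\sum_ih_i^2\|\bw_i\|^2=(1-o(1))\|\bh\|^2$ and variance
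\[
\frac2{d-2}\sum_{i\ne j}h_i^2h_j^2\|\bw_i\|^2\|\bw_j\|^2\le\frac{2\|\bh\|^4}{d-2}.
\]
By Chebyshev's inequality, $\|W^\top\bh\|\ge\|\bh\|/2$ with probability $1-o(1)$. By the first bound of Lemma~\ref{lem:rand}, $\|W\|\le\beta$ with probability $1-o(1)$. Inserting these bounds into \eqref{eq:fw} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
We argue by induction on $t\ge m$, using Lemma~\ref{lem:slow} with $N=2d$. Let $s=\eta M_t$ and $J=\lceil\log_2d\rceil$. For $t-d<k\le t$, rule \eqref{eq:cyc} gives
\[
\bz_k=\sigma_k\be_{i_k}+(\bx_k-\bx_{k-1}),\qquad 3.6\sqrt d\,s\le|\sigma_k|\le8.8\sqrt d\,s,\qquad\|\bx_k-\bx_{k-1}\|\le1.1s .
\]
The $d$ indices $i_k$ are distinct. Hence the square matrix $Z$ has $\smin(Z)\ge2\sqrt d\,s$, and
\begin{align}\label{eq:holder}
\|\hx_k-\hx_l\|\le10s\sqrt{d(k-l)}\qquad(t-d\le l\le k\le t).
\end{align}
In particular, $2ds\le\|Z^\top\bm1\|\le R_t\le10ds$. Also $\|\bp_t\|\le4.4ds$.

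Take $\ba=\nabla f(\hx_{t-d})$ in \eqref{eq:inc}. For $0\le j<d$, let $\bh_j=\nabla f(\hx_{t-d+j})-\ba$, and let $\phi_j$ be coordinate $i_{t-d+j+1}$ of $\bh_j$. We bound $\|\bm\phi\|$ by the dyadic decomposition of Rademacher and Menshov. With $j_\ell=2^\ell\lfloor j/2^\ell\rfloor$,
\[
\bh_j=\sum_{\ell=0}^{J-1}(\bh_{j_\ell}-\bh_{j_{\ell+1}}).
\]
Fix $\ell$. By \eqref{eq:holder}, the summand has norm at most $10Ls\sqrt{d2^\ell}$. As a function of $j$, it is constant on dyadic blocks of length $2^\ell$. It vanishes on the first block, so it is nonzero on at most $d/2^\ell$ blocks. Within a block, different $j$ select different coordinates of it. Level $\ell$ therefore contributes a vector of norm at most $10Lsd$ to $\bm\phi$. Summing over the levels gives $\|\bm\phi\|\le10JLsd$.

For $k=t-d+j+1$, smoothness and \eqref{eq:holder} give
\[
|r_k|\le|\sigma_k\phi_j|+1.1s\|\bh_j\|+\tfrac L2\|\bz_k\|^2\le8.8\sqrt d\,s|\phi_j|+61Ls^2d .
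\]
Since $Z$ is invertible, \eqref{eq:cum} gives $\bg_t-\ba=Z^{-1}\br$, which has norm at most $(44J+31)Lsd$. Adding $\|\ba-\nabla f(\hx_t)\|\le10Lsd$ yields
\[
\|\bg_t-\nabla f(\hx_t)\|\le(44J+41)Lsd\le\Lambda\,\frac L2R_t .
\]
Finally, $\|\bg_t-\nabla f(\bx_t)\|\le(44J+41)Lsd+L\|\bp_t\|\le\Lambda Lsd\le\theta M_t$. This completes the induction. The rates follow from \eqref{eq:gen1} and \eqref{eq:gen2}.
\end{proof}

\end{document}
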